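# Minimax Optimal Reinforcement Learning with Linear Function Approximation under a Per-Episode Switching Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study batch learning in episodic linear Markov decision processes (MDPs) under a deadline. Wang, Zhou and Gu (2021) showed that using $B$ batches adds $\tilde\Theta(dHT/B)$ to the regret, for feature dimension $d$, horizon $H$ and $T$ interactions. Their batches run one after another and take $BH$ time steps. We determine how far this schedule can be compressed when batches may overlap and each running episode may have its policy replaced at most $J$ times. For a deadline of $W$ steps, we prove that every algorithm has regret
$$\tilde\Omega\Big(\min\Big\{T,\ dH\sqrt T+\frac{dHT}{B}+\frac{dH^{1+1/(J+1)}\,T}{W}\Big\}\Big).$$
An algorithm matches this bound for all $B$, $W$ and $J$ when rewards are known and $T\ge\mathrm{poly}(d,H)$. The batch guarantee therefore survives a speed-up by $H^{J/(J+1)}$, and no more, up to logarithmic factors. Switching at $J$ fixed stages allows a speed-up of only $J+1$. For linear mixture MDPs, a lower bound of order $dH^2T/W$ holds for every $J$.

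## 1 Introduction

A main reason to run reinforcement learning (RL) in batches is to save time, since the episodes of a batch can run in parallel. For linear MDPs with adversarial initial states, Wang, Zhou and Gu (2021) obtained $\tilde O(\sqrt{d^3H^3T}+dHT/B)$ regret with $B$ pre-scheduled batches. They also proved an $\Omega(dH\sqrt T+dHT/B)$ lower bound, so the dependence on the number of batches cannot be improved.

Their lower bound does not say whether the duration can be improved. In their model a batch starts only after the previous one has ended, so $B$ batches take $BH$ steps. In a multi-stage clinical trial, new patients can enter while earlier ones are still in treatment. Their treatment plans are then based on data that will be out of date by the later stages. A plan can be revised during treatment, but only a few revisions per patient are practical.

This leads to a constraint that combines the two models of Wang et al. (2021). Episodes are launched in $B$ pre-scheduled batches and must end within $W$ steps. Each episode may also undergo $J$ adaptively timed policy switches. We obtain the following results.

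- **Lower bound.** The deadline costs $\tilde\Omega(dH^{1+1/(J+1)}T/W)$ regret, even with randomized, history-dependent policies and continuous monitoring of all episodes.
- **Matching algorithm.** LSVI-Overlap attains this term together with $dH\sqrt T$ and $dHT/B$. One switch per episode shortens the schedule by $\sqrt H$, two switches by $H^{2/3}$, and $\log_2H$ switches by order $H$.
- **Fixed checkpoints.** If all episodes must switch at the same $J$ stages, the deadline costs $\tilde\Theta(dH^2T/((J+1)W))$. About $\sqrt H$ checkpoints are needed to match one freely timed switch.
- **Linear mixture MDPs.** In this class the deadline costs $\tilde\Omega(dH^2T/W)$ regardless of $J$. The low rank of the transitions is thus essential to our upper bound.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the minimax regret, Section 5 gives the two further lower bounds, and Section 6 concludes. The proofs are in the appendices.

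**Notation** We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. The projection of $y$ onto $[a,b]$ is $[y]_{[a,b]}$. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides fixed powers of $\log(dT)$.

## 2 Related Works

**Reinforcement Learning with Linear Function Approximation** Jin et al. (2020) introduced LSVI-UCB, and we use their covering argument. Zhou et al. (2021) proved the $\Omega(dH\sqrt T)$ lower bound for sequential learners. He et al. (2023) matched it with LSVI-UCB++, which we use as a subroutine.

**Online Learning with Limited Adaptivity** The closest work is Wang et al. (2021), which extends the batched linear bandits of Han et al. (2020). Our main hard instance is their family of combination locks, and what is new is its analysis under overlap. Gao et al. (2021) and Zhao et al. (2023) showed that $\tilde\Omega(dH)$ policy switches are necessary. Huang et al. (2022) and Barnea et al. (2026) showed that $\tilde\Omega(H)$ rounds are needed with polynomially many episodes per round. In all these bounds, policies change only between episodes. Yang et al. (2023) handle delayed feedback by running a low-adaptivity algorithm, an idea we borrow in Step 1 of our algorithm.

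**Overlapping Episodes** Norwood et al. (2024) compare trial designs that fix a patient's regime at entry with designs that use new data at every stage. These correspond to $J=0$ and to unrestricted $J$. Piché et al. (2025) update the weights of a language model during generation. Dereniowski et al. (2015) explore a graph in time linear in its depth, using waves of agents that can be redirected at every step. We know of no earlier regret bound that depends on the number of switches within an episode.

## 3 Preliminaries

### 3.1 Markov Decision Processes

An episodic MDP has state space $\mathcal S$, finite action space $\mathcal A$, horizon $H\ge2$, rewards $r_h(s,a)\in[0,1]$ and transition kernels $\mathbb P_h$. We write $V_h^\pi$ and $V_h^*$ for the value functions, and $[\mathbb P_hf](s,a)=\mathbb E_{s'\sim\mathbb P_h(\cdot|s,a)}f(s')$. For $K$ episodes and $T=KH$, define
$$\mathrm{Regret}(T)=\mathbb E\sum_{k=1}^K\Big[V_1^*(s_1^k)-\sum_{h=1}^Hr_h(s_h^k,a_h^k)\Big].$$

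### 3.2 Linear Function Approximation

**Definition 3.1** (Jin et al., 2020). An MDP is *linear* if, for a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$,
$$\mathbb P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad r_h(s,a)=\langle\phi(s,a),\theta_h\rangle .$$
Here $\|\phi\|_2\le1$, $\|\theta_h\|_2\le\sqrt d$, and $\|\int f\,d\mu_h\|_2\le\sqrt d$ whenever $|f|\le1$.

We abbreviate $\phi_h^k=\phi(s_h^k,a_h^k)$.

### 3.3 The Overlapping Batch Model

**Definition 3.2.** A *$(B,W,J)$-algorithm* fixes in advance at most $B$ integer launch times $0\le t_1<t_2<\cdots\le W-H$, and batch sizes summing to $K$. An episode launched at time $t$ performs stage $h$ between times $t+h-1$ and $t+h$. At each time $t_i$:

1. The environment, knowing the past, chooses the initial states of batch $i$.
2. The agent sees these states and all transitions completed so far.
3. The agent gives each new episode a policy and may replace the policies of running episodes.

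No episode may have its policy replaced more than $J$ times. A policy is any randomized rule that maps the episode's own history to an action.

The batch learning model of Wang et al. (2021) is the case $t_i=(i-1)H$, $W=BH$ and $J=0$, with one deterministic policy per batch. Our lower bounds hold even if the agent may inspect the data and replace policies at every integer time.

## 4 RL in the Overlapping Batch Model

### 4.1 Algorithm and Regret Analysis

LSVI-Overlap launches a batch every $\tau$ steps, where $2\le\tau\le H$. Episodes from poorly understood initial states explore, and only these are ever switched. The other episodes serve a sequential algorithm.

An *$(R,N)$-base algorithm* $\mathsf A$ computes a deterministic Markov policy from its earlier episodes. In $K$ sequential episodes with adaptively chosen initial states, it changes policy at most $N$ times and has expected regret at most $R$. Two published algorithms qualify with $N=\tilde O(dH)$.

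- LSVI-UCB-RareSwitch with $\eta=2$ has $R=\tilde O(\sqrt{d^3H^3T})$ (Wang et al., 2021, Theorem 5.1).
- For known rewards, LSVI-UCB++ has $R=\tilde O(dH\sqrt T+d^7H^8)$ (He et al., 2023, Theorem 5.1).

**Estimates.** By time $t_n=(n-1)\tau$, stage $h$ has been completed by batches $1,\dots,n-\lceil h/\tau\rceil$. With sums over their episodes, define
$$\Lambda_h^n=\mathbf I+\sum_k\phi_h^k(\phi_h^k)^\top,\qquad \widehat{\mathbb P}_h^nf=\phi^\top(\Lambda_h^n)^{-1}\sum_k\phi_h^kf(s_{h+1}^k),\qquad \Gamma_h^n=\min\{1,3\beta\|\phi\|_{(\Lambda_h^n)^{-1}}\}.$$
Let $\hat r_h^n$ be the same regression with the rewards as targets. Let $\hat\pi^n$ be the greedy policy of the recursion
$$\hat V_{H+1}^n=0,\qquad \hat V_h^n(s)=\max_a\big[\hat r_h^n+\widehat{\mathbb P}_h^n\hat V_{h+1}^n\big]_{[0,H-h+1]}(s,a).$$
For an interval $I$ of stages, let $\pi_I^n$ be the greedy policy of
$$u_{\max I+1}=0,\qquad u_h(s)=\max_a\Big\{\Gamma_h^n+(1-\Gamma_h^n)\big[\widehat{\mathbb P}_h^nu_{h+1}\big]_{[0,1]}\Big\}(s,a),\tag{4.1}$$
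extended arbitrarily outside $I$. Put $\hat U_I^n=u_{\min I}$. If $\Gamma_h^n$ is read as the chance of learning something new, then $\pi_I^n$ tries to learn something new during $I$.

**Blocks.** Let $\kappa=\lceil\log_\tau H\rceil-1$. For $0\le j\le\kappa$, cut $[H]$ into consecutive *level-$j$ blocks* of length $\tau^{\kappa+1-j}$, the last possibly shorter. The blocks form a tree with root $[H]$, in which every block has at most $\tau$ children.

**Approval.** An *epoch* is a period during which $\mathsf A$ keeps one policy $\pi$. Let $z(s)=\phi(s,\pi_1(s))$, and let $y^k$ be the return of episode $k$. With sums over the episodes passed to $\mathsf A$ in the current epoch, define
$$G=\mathbf I+\sum_kz(s_1^k)z(s_1^k)^\top,\qquad \tilde V(s)=z(s)^\top G^{-1}\sum_kz(s_1^k)y^k,\qquad \omega(s)=H\beta\|z(s)\|_{G^{-1}}.$$
A state $s$ is *approved* at time $t_n$ if $\omega(s)\le1$ and $\tilde V(s)\ge\hat V_1^n(s)-3$.

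> **Algorithm 1: LSVI-Overlap**
>
> Split the episodes into $B$ nonempty batches of size at most $m=\lceil K/B\rceil$. Set $\zeta=1/(6dH^2)$. At time $t_n$, for $n=1,\dots,B$:
>
> 1. **Feed.** Pass the newly finished base episodes of the current epoch to $\mathsf A$, in launch order. If $\mathsf A$ changes its policy, begin a new epoch and pass no further episode of the old one.
> 2. **Launch.** Treat each new episode according to its initial state $s$.
>    - If $\hat U_{[H]}^n(s)>\zeta$, it is an *explorer*. It independently draws a chain $[H]=I_0\supseteq\dots\supseteq I_\kappa$, where $I_{j+1}$ is a uniformly random child of $I_j$.
>    - Otherwise, if $s$ is approved, it is an *approved episode* and runs $\pi$.
>    - Otherwise it is *held*. Counting over the whole run, every $H$-th held episode is a *probe* and runs $\pi$. The other held episodes run $\hat\pi^n$.
>
>    Approved episodes and probes are the *base episodes* of the current epoch.
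> 3. **Switch.** Each explorer about to perform the first stage of a block in its chain receives $\pi_I^n$, where $I$ is the smallest such block.

**Theorem 4.1.** There is an absolute constant $c$ such that the following holds for $\beta=cd\sqrt{\log(2dT)}$, $B\le K$ and any $(R,N)$-base algorithm. Algorithm 1 ends at time $(B-1)\tau+H$. It switches each episode at most $\lceil\log_\tau H\rceil-1$ times, always after a multiple of $\tau$ stages. On every linear MDP,
$$\mathrm{Regret}(T)\le2R+\tilde O\Big(\frac{(N+dH)T}{B}+Nd^2H^2+d^5H^{14}\Big).$$

Thus $J$ switches allow a spacing of $\lceil H^{1/(J+1)}\rceil$ steps between batches. With LSVI-UCB-RareSwitch as the base, we recover the batch bound of Wang et al. (2021) on this shorter schedule, up to an additive polynomial in $d$ and $H$.

### 4.2 Lower Bound

The next theorem shows that this spacing is optimal.

**Theorem 4.2.** Let $d\ge4$ and $T\ge d^2H^2$. For every $(B,W,J)$-algorithm, there are a linear MDP with known rewards and a fixed sequence of initial states such that
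$$\mathrm{Regret}(T)=\Omega\Big(\min\Big\{T,\ dH\sqrt T+\frac{dHT}{B\log T}+\frac{dH^{1+1/(J+1)}\,T}{W\log^2T}\Big\}\Big).$$

The exponent has a simple explanation. Suppose the explored part of a lock grows by $v$ stages per time step. An episode needs about $H$ steps to reach the boundary it knew at launch, and by then the boundary has moved by $vH$. After one switch it covers this gap, while the boundary moves by another $v^2H$. To catch up with $J$ switches, it needs $v^{J+1}H=\tilde O(1)$.

**Corollary 4.3.** Let $d\ge4$ and $T\ge d^{12}H^{26}$. For all $B\ge1$, $W\ge H$ and $J\ge0$, the minimax regret of $(B,W,J)$-algorithms over linear MDPs with known rewards is
$$\tilde\Theta\Big(\min\Big\{T,\ dH\sqrt T+\frac{dHT}{B}+\frac{dH^{1+1/(J+1)}\,T}{W}\Big\}\Big).$$

*Proof.* Theorem 4.2 gives the lower bound. If $W<2H$, the last term exceeds $T$ and the upper bound is trivial. Otherwise, run Algorithm 1 with LSVI-UCB++, spacing $\tau=\lceil H^{1/(J+1)}\rceil$ and $\min\{B,K,\lfloor(W-H)/\tau\rfloor+1\}$ batches. Then $\kappa\le J$, the deadline is met, and there are at least $\min\{B,K,W/(2\tau)\}$ batches. In Theorem 4.1, the terms polynomial in $d$ and $H$ are absorbed by $dH\sqrt T$. ∎

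**Remark 4.4.** In this regime, the fully adaptive rate $\tilde O(dH\sqrt T)$ is attainable if and only if $B=\tilde\Omega(\sqrt T)$ and $W=\tilde\Omega(H^{1/(J+1)}\sqrt T)$.

**Remark 4.5.** The lower bound allows switch times to depend on all data, whereas an explorer draws its switch times at launch. So within an episode, random timing is as good as adaptive timing. Between episodes, Wang et al. (2021) found an exponential gap between scheduled and adaptive updates.

## 5 RL with Fixed Checkpoints or without Low Rank

Algorithm 1 uses two things: different episodes switch at different stages, and the transitions have low rank. Both are needed.

An algorithm has *fixed checkpoints* if it chooses in advance a set $\mathcal C\subseteq[H-1]$ with $|\mathcal C|\le J$, and switches an episode only right after a stage in $\mathcal C$.

**Theorem 5.1.** Under the conditions of Corollary 4.3, and for $J<H$, the minimax regret with fixed checkpoints is
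$$\tilde\Theta\Big(\min\Big\{T,\ dH\sqrt T+\frac{dHT}{B}+\frac{dH^2T}{(J+1)W}\Big\}\Big).$$

A *linear mixture MDP* (see Zhou et al., 2021) has known rewards and $\mathbb P_h(s'|s,a)=\langle\psi(s'|s,a),\vartheta_h\rangle$ for a known map $\psi$ into $\mathbb R^d$. We require $\|\vartheta_h\|_2\le\sqrt d$, and $\|\sum_{s'}\psi(s'|s,a)f(s')\|_2\le1$ for all $f:\mathcal S\to[0,1]$.

**Theorem 5.2.** Let $d\ge4$ and $H\ge16\lceil\log_2(2T)\rceil$. For all $B$ and $J$, every $(B,W,J)$-algorithm has
$$\mathrm{Regret}(T)=\Omega\Big(\min\Big\{T,\ \frac{dH^2T}{W\log T}\Big\}\Big)$$
on some linear mixture MDP with some fixed sequence of initial states.

**Remark 5.3.** With $\log_2H$ switches, the deadline term for linear MDPs is $\tilde O(dHT/W)$. For linear mixture MDPs it is larger by a factor $\tilde\Omega(H)$. The hard instance stores many early actions in its state and checks them much later.

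## 6 Conclusions

We determined, up to logarithmic factors, the minimax regret of linear MDPs as a function of the number of batches, the deadline and the number of switches per episode. The $dHT/B$ guarantee of Wang et al. (2021) can be delivered in about $BH^{1/(J+1)}$ steps, and this is optimal whenever that term dominates the regret.

The characterization requires $T$ to exceed a large polynomial in $d$ and $H$, which we have not optimized. The factor $d$ in our deadline term uses several initial states. It remains to find the corresponding trade-off in $J$ for a single initial state.

## A Proof of Theorem 4.1

For a block $I$, let $\ell(I)=(\min I-1)/\tau$, which is an integer. Batch $i$ enters $I$ at time $t_{i+\ell(I)}$.

For $h\in I$ and $n\le i+\ell(I)$, we have $n-\lceil h/\tau\rceil\le i-1$. Hence every policy given to batch $i$ is computed from earlier batches only. The same holds for the tests at its launch and for the environment's choice of its initial states. We may therefore generate the process one complete episode at a time, in launch order, without changing its law.

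Let $\mathcal G_i$ be generated by the complete batches $1,\dots,i-1$ and the initial states of batch $i$. Given $\mathcal G_i$, the episodes of batch $i$ are independent.

For an interval $I$, define the exact counterparts of (4.1):
$$U_I^{n,\pi}(s)=\mathbb E_\pi\Big[1-\prod_{h\in I}\big(1-\Gamma_h^n(s_h,a_h)\big)\ \Big|\ s_{\min I}=s\Big],\qquad U_I^n=\max_\pi U_I^{n,\pi}.$$
The function $U_I^n$ satisfies (4.1) with $\mathbb P_h$ in place of $\widehat{\mathbb P}_h^n$. It is nonincreasing in $n$, because $\Gamma_h^n$ is.

The first lemma shows that the estimates are accurate.

**Lemma A.1.** There are decreasing events $\mathcal E_i\in\mathcal G_i$ with $\Pr(\mathcal E_B)\ge1-1/T$ such that, on $\mathcal E_i$, all estimates computed from batches before $i$ satisfy:

(a) $\frac23U_I^n\le\hat U_I^n\le\frac43U_I^{n,\pi_I^n}$, and hence $U_I^{n,\pi_I^n}\ge\frac12U_I^n$.

(b) Both $|\hat V_1^n-V_1^*|$ and $|\hat V_1^n-V_1^{\hat\pi^n}|$ are at most $2HU_{[H]}^n$.

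An explorer's target may lose its novelty while the explorer travels toward it. The next lemma limits how often this happens, and it is the key use of low rank. It is an elementary version of a potential argument for self-concordant barriers (Nesterov and Nemirovskii, 1994).

**Lemma A.2.** Let $\xi>0$. Let $f^1\ge f^2\ge\cdots$ be functions with values in $[\xi,1+\xi]$ that span a space of dimension at most $d$. Then
$$\sum_n\sup_x\log_2\frac{f^n(x)}{f^{n+1}(x)}\le d\log_2(1+1/\xi).$$

The remaining two lemmas bound the two parts of the regret.

**Lemma A.3.** The expected number of explorers is $\tilde O(dHm+d^5H^{13})$.

**Lemma A.4.** The expected regret of all other episodes is at most $2R+\tilde O((N+1)(Hm+d^2H^2))$.

*Proof of Theorem 4.1.* The claims about duration and switches follow from the definition of the algorithm. Each explorer has regret at most $H$. Multiply the bound of Lemma A.3 by $H$, add that of Lemma A.4, and use $Hm\le2T/B$. ∎

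We use two standard facts below.

**(F1)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $x_k\in\mathbb R^d$ be predictable with $\|x_k\|_2\le1$, and let $\eta_k$ be martingale differences with $|\eta_k|\le1$. Put $\Lambda_n=\mathbf I+\sum_{k\le n}x_kx_k^\top$. With probability at least $1-\delta$, for all $n\le K$,
$$\Big\|\sum_{k\le n}x_k\eta_k\Big\|_{\Lambda_n^{-1}}^2\le d\log(1+K)+2\log(1/\delta).$$

**(F2)** We have $\det(\Lambda+\sum_kx_kx_k^\top)\ge\det(\Lambda)\,(1+\sum_k\|x_k\|^2_{\Lambda^{-1}})$. All our Gram matrices have determinant in $[1,(1+K)^d]$.

### A.1 Proof of Lemma A.1

Let $\mathcal V$ be the class of functions
$$s\mapsto\max_a\big\{\gamma+(1-\gamma)[\phi(s,a)^\top w]_{[0,1]}\big\},\qquad\gamma=\min\{1,\|A\phi(s,a)\|_2\},$$
where $\|w\|_2\le K$ and $\|A\|_{\rm op}\le3\beta$. It contains every $u_h$ in (4.1) and every $\hat V_h^n/(H-h+1)$. The parametrization is 1-Lipschitz in each of $w$ and $A$. So $\mathcal V$ has a $1/K$-net in the supremum norm of log-size at most $d\log(1+4K^2)+d^2\log(1+12\beta K)$.

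For $f\in\mathcal V$, let $\eta_k=f(s_{h+1}^k)-[\mathbb P_hf](s_h^k,a_h^k)$. Then
$$\widehat{\mathbb P}_h^nf-\mathbb P_hf=\phi^\top(\Lambda_h^n)^{-1}\Big(\sum_k\phi_h^k\eta_k-\int f\,d\mu_h\Big).$$
Apply (F1) with a union bound over the net and over $h$. Moving from $f$ to its net point changes the norm of the sum by at most 2. For large enough $c$, with probability at least $1-1/T$,
$$|\widehat{\mathbb P}_h^nf-\mathbb P_hf|\le\beta\|\phi\|_{(\Lambda_h^n)^{-1}}\quad\text{for all }f\in\mathcal V,\ h,\ n.\tag{A.1}$$
Let $\mathcal E_i$ be the event that (A.1) holds for the regressions that use only batches before $i$.

(a) Clipping does not increase the error in (A.1). Also, $(1-\Gamma_h^n)\beta\|\phi\|_{(\Lambda_h^n)^{-1}}\le\Gamma_h^n/3$. So the expression maximized in (4.1) lies between
$$\tfrac23\Gamma_h^n+(1-\Gamma_h^n)\mathbb P_hu_{h+1}\qquad\text{and}\qquad\tfrac43\Gamma_h^n+(1-\Gamma_h^n)\mathbb P_hu_{h+1}.$$
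Backward induction gives both inequalities, using the optimal action for the lower one and the greedy action for the upper one.

(b) The reward estimate has error at most $\sqrt d\,\|\phi\|_{(\Lambda_h^n)^{-1}}$. By (A.1), the clipped estimate of $r_h+\mathbb P_h\hat V_{h+1}^n$ therefore has error at most $H\Gamma_h^n$. Let $e_h$ be either $|\hat V_h^n-V_h^*|$ or $|\hat V_h^n-V_h^{\hat\pi^n}|$. Then
$$e_h(s)\le\max_a\min\{H,\ H\Gamma_h^n+\mathbb P_he_{h+1}\}(s,a).$$
For $\gamma,y\in[0,1]$ we have $\min\{1,\gamma+2y\}\le2(\gamma+(1-\gamma)y)$, as one checks separately for $y\ge1/2$ and $y<1/2$. Backward induction gives $e_h\le2HU^n_{\{h,\dots,H\}}$. ∎

### A.2 Proof of Lemma A.2

Fix a Lebesgue measure on the span $\mathcal L$ of the functions. For $f$ in the sequence, let $\mathcal K_f=\{u\in\mathcal L:0\le u\le f\}$. This set is compact and convex, and $f/2$ is an interior point.

Take consecutive terms $f\ge f'$ with $b=f-f'\neq0$, and fix a point $x$. Suppose a line parallel to $b$ meets $\mathcal K_{f'}$ in the segment $\{u+yb:0\le y\le l\}$. Evaluating at $x$ gives $l\,b(x)\le f'(x)$.

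Since $\mathcal K_f\supseteq\mathcal K_{f'}+[0,1]\,b$, the same line meets $\mathcal K_f$ in a segment of parameter length at least
$$l+1\ge l\Big(1+\frac{b(x)}{f'(x)}\Big)=l\,\frac{f(x)}{f'(x)}.$$
By Fubini's theorem, $\sup_xf(x)/f'(x)\le\mathrm{vol}(\mathcal K_f)/\mathrm{vol}(\mathcal K_{f'})$.

These volume ratios telescope. Finally, $\mathcal K_{f^1}\subseteq(1+1/\xi)\mathcal K_{f^n}$ for every $n$, which bounds their product by $(1+1/\xi)^d$. ∎

### A.3 Proof of Lemma A.3

Set $\xi=\zeta/(4H^3)$.

**Step 1: few batches are stale.** Let $I'$ be a child of $I$ other than the first. Define
$$f_{I'}^n=\mathbb P_{\min I'-1}\big(U_{I'}^n+\xi\big).$$
These functions of $(s,a)$ are linear in $\phi$, nonincreasing in $n$, and take values in $[\xi,1+\xi]$.

Call batch $i$ *stale* if $i>B-H$, or if for some such pair $(I,I')$ and some $(s,a)$,
$$f_{I'}^{\,i+\ell(I)}(s,a)>2f_{I'}^{\,i+\ell(I')}(s,a).\tag{A.2}$$
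Both sides depend only on batches before $i$, so staleness is $\mathcal G_i$-measurable.

Suppose $I'$ has level $j$, and put $\lambda=\tau^{\kappa+1-j}$. Then $\ell(I')-\ell(I)\le\lambda$. Let $a_n=\sup\log_2(f_{I'}^n/f_{I'}^{n+1})$. Inequality (A.2) implies
$$\sum_{n=i+\ell(I)}^{i+\ell(I')-1}a_n>1.$$
Each $a_n$ appears in this sum for at most $\lambda$ values of $i$. By Lemma A.2, $I'$ makes at most $\lambda d\log_2(1+1/\xi)$ batches stale. Level $j$ has at most $H/\lambda$ such blocks. So the number of stale batches is at most
$$H+\kappa dH\log_2(1+1/\xi)=\tilde O(dH).\tag{A.3}$$

**Step 2: explorers in other batches gain information.** Condition on $\mathcal G_i$. Assume that $\mathcal E_i$ holds and that batch $i$ is not stale. For one of its explorers, put
$$X_j=U_{I_j}^{\,i+\ell(I_j)}(s_{\min I_j}).$$
Lemma A.1(a) gives $X_0\ge3\zeta/4$.

Fix $j<\kappa$. Condition also on $I_0,\dots,I_j$ and on the trajectory up to its entry into $I=I_j$. Let $n=i+\ell(I)$ and $\pi=\pi_I^n$. By Lemma A.1(a) and the union bound,
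$$\tfrac12X_j\le U_I^{n,\pi}(s_{\min I})\le\sum_{I'\text{ child of }I}\mathbb E_\pi\big[U_{I'}^n(s_{\min I'})\big].$$
The explorer follows $\pi$ until it enters $I_{j+1}$, which is uniform among at most $\tau$ children. So $U_{I_{j+1}}^n(s_{\min I_{j+1}})$ has conditional mean at least $X_j/(2\tau)$.

If $I_{j+1}$ is the first child, this variable equals $X_{j+1}$. For any other child $I'$, the failure of (A.2) gives
$$\mathbb P_{\min I'-1}U_{I'}^{\,i+\ell(I')}\ge\tfrac12\,\mathbb P_{\min I'-1}U_{I'}^n-\tfrac\xi2$$
at every state-action pair. Therefore $\mathbb EX_{j+1}\ge\mathbb EX_j/(4\tau)-\xi/2$. Since $(4\tau)^\kappa\le\tau^{3\kappa}\le H^3$, iterating gives
$$\mathbb EX_\kappa\ge\frac{3\zeta}{4H^3}-\xi=2\xi.$$

Let $\Sigma_h^i$ be $\mathbf I$ plus the stage-$h$ Gram matrix of batches $1,\dots,i-1$. For $h\in I_\kappa$ we have $\lceil h/\tau\rceil=\ell(I_\kappa)+1$, so $\Lambda_h^{i+\ell(I_\kappa)}=\Sigma_h^i$. Applying Lemma A.1(a) in $I_\kappa$ yields
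$$3\beta\,\mathbb E\sum_{h=1}^H\|\phi(s_h,a_h)\|_{(\Sigma_h^i)^{-1}}\ge\tfrac12\mathbb EX_\kappa\ge\xi.$$
For explorer $k$, define $Y_k=\frac1H\sum_h\|\phi_h^k\|^2_{(\Sigma_h^i)^{-1}}\in[0,1]$. Jensen's inequality gives
$$\mathbb E[Y_k\mid\mathcal G_i]\ge\rho:=\Big(\frac{\xi}{3\beta H}\Big)^2,\qquad\text{where }1/\rho=\tilde O(d^4H^{12}).$$

**Step 3: counting.** Let $M_i\le m$ be the number of explorers in batch $i$, and let $Z_i=\min\{1,\sum_kY_k\}$, with the sum over those explorers. We have $Z_i\ge1-\prod_k(1-Y_k)$. Under the assumptions of Step 2, independence gives
$$\mathbb E[Z_i\mid\mathcal G_i]\ge1-e^{-\rho M_i}\ge\tfrac12\min\{1,\rho M_i\}\ge\frac{M_i}{2(m+1/\rho)}.$$
On the other hand, (F2) and $\min\{1,x\}\le2\log(1+x)$ give
$$\sum_iZ_i\le2\sum_{i,h}\log\frac{\det\Sigma_h^{i+1}}{\det\Sigma_h^i}\le2dH\log(1+K).$$
So the batches covered by Step 2 contain at most $4(m+1/\rho)dH\log(1+K)$ explorers in expectation. Stale batches contain $\tilde O(dHm)$ by (A.3). Failure of $\mathcal E_B$ contributes at most $K/T\le1$. ∎

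### A.4 Proof of Lemma A.4

These episodes are never switched. The expected regret of each is the expectation of its *gap*, which is $V_1^*(s_1)$ minus the value of its policy at $s_1$. Call a base episode *fed* if it is eventually passed to $\mathsf A$, and *discarded* otherwise.

**Fed episodes.** A base episode of batch $i$ is fed exactly when $i+\lceil H/\tau\rceil\le B$ and no earlier episode of its epoch makes $\mathsf A$ change policy. In launch order, this is determined before its trajectory is drawn. The fed episodes thus form a sequential run of $\mathsf A$ with adaptive initial states. Gaps are nonnegative, so extending this run to $K$ episodes shows that their total gap $S$ satisfies $\mathbb ES\le R$.

**Accuracy of the approval test.** Within an epoch, $V_1^\pi(s)=z(s)^\top w$ for some $w$ with $\|w\|_2\le H\sqrt d$. Apply (F1) to the returns divided by $H$, with a union bound over at most $K$ epochs. With probability at least $1-1/T$, we have $|\tilde V-V_1^\pi|\le\omega$ throughout.

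Assume this event and $\mathcal E_B$. Their failure adds at most 2 to the regret. By Lemma A.1, the initial state of a non-explorer launched at $t_n$ has $U_{[H]}^n\le3\zeta/2$, so
$$|\hat V_1^n-V_1^*|\le1,\qquad V_1^*-V_1^{\hat\pi^n}\le6H\zeta=\frac1{dH}.$$
Consequently, an approved episode has gap at most 5, and a probe with $\omega\le1$ has gap at least 1.

**Discarded episodes.** There are at most $N+1$ epochs. A batch has finished by the time $H$ further batches have been launched, so the discarded episodes of an epoch lie in $H$ consecutive batches. Such a range contains at most $Hm$ episodes and at most $m$ probes. The total gap of discarded episodes is therefore at most $6(N+1)Hm$.

**Held episodes that run $\hat\pi^n$.** If there are $P$ probes, then there are at most $H(P+1)$ such episodes. Their total gap is at most $(P+1)/d$. At most $(N+1)m$ probes are discarded, and at most $S$ fed probes have $\omega\le1$. It remains to count the fed probes that had $\omega>1$ at launch.

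Fix an epoch. Split these probes, in launch order, into groups of size $n_0=m+\lceil H^2\beta^2\rceil$. Any $H$ consecutive batches contain at most $m$ probes. So group $a$ has been fed before any member of group $a+2$ is launched.

For odd $a$, let $G_a$ be $\mathbf I$ plus the sum of $zz^\top$ over the earlier odd groups. Every member of group $a$ satisfies $\|z\|_{G_a^{-1}}^2>1/(H\beta)^2$. By (F2), each complete odd group doubles the determinant. The epoch thus contains at most $n_0(2d\log_2(1+K)+1)$ such probes.

It follows that $(P+1)/d\le S+\tilde O((N+1)(m+d^2H^2))$. Adding the three contributions and taking expectations proves the lemma. ∎

## B Proof of Theorem 4.2

It suffices to prove the three terms separately. Put $g=\lceil\log_2(2T)\rceil$ and $D=\lfloor(d-1)/2\rfloor\ge d/4$.

We use the locks of Wang et al. (2021). The states are $x_0,\dots,x_D$ and the actions are $0$ and $1$. State $x_0$ is absorbing and has reward 0. For $j\ge1$, state $x_j$ has reward 1. At stage $h$, action $\gamma_{j,h}$ keeps the episode in $x_j$, and the other action sends it to $x_0$.

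Give each pair $(x_j,a)$ with $j\ge1$ its own standard basis vector, and use one more for $x_0$. This defines a linear MDP of dimension $2D+1\le d$.

The *depth* of an episode started in $x_j$ is the last stage at which it acts from $x_j$. Its regret is $H$ minus its depth. We draw all bits $\gamma_{j,h}$ independently and uniformly. A lower bound on the average regret then holds for some fixed choice of bits.

Call a group of batches *hard* if, whenever its episodes and no others start in $x_j$, each of them has expected regret at least $H/4$. Suppose the batches are partitioned into $n$ hard groups. Give distinct locks to the $\min\{D,n\}$ groups with the most episodes, and start all other episodes in $x_0$. Then
$$\mathrm{Regret}(T)\ge\frac T4\min\{1,D/n\}.\tag{B.1}$$
In particular, if every group launched within a half-open window of length $\Delta$ is hard, we may take $n\le\lceil W/\Delta\rceil$ and obtain
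$$\mathrm{Regret}(T)=\Omega(\min\{T,\ d\Delta T/W\}).\tag{B.2}$$

Fix a group and its lock $j$, and measure time from the group's first launch. Condition on the other locks and on all random seeds of the agent and its policies. Let $F(t)$ be the largest stage that any episode has completed from $x_j$ by time $t$, with $F(0)=0$. Up to time $t$, the process has read only the first $F(t)$ bits of the lock. Given the history, the remaining bits are independent and uniform.

**Lemma B.1.** Any group of at most $\max\{1,\lfloor H/(2g)\rfloor\}$ consecutive batches is hard.

The next lemma says that a policy cannot get far beyond the data from which it was computed.

**Lemma B.2.** With probability at least $1/2$, whenever an episode acts from $x_j$ at stage $h$ using a policy received at time $t$, we have $h\le F(t)+g$.

The key lemma turns this into a speed limit.

**Lemma B.3.** On the event of Lemma B.2, for all $v\in(0,1/2]$ and all integers $t\ge0$,
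$$F(t)\le vt+2g\,v^{-(J+1)}.$$

An algorithm with overlapping batches is not sequential, so we also verify the statistical term in our model.

**Lemma B.4.** If $d\ge4$ and $T\ge d^2H^2$, every $(B,W,J)$-algorithm has regret $\Omega(dH\sqrt T)$ on some linear MDP with known rewards.

*Proof of Theorem 4.2.* Lemma B.4 gives the first term. There are at most $\min\{B,W\}$ batches, so Lemma B.1 and (B.1) give
$$\mathrm{Regret}(T)=\Omega\Big(\min\Big\{T,\ \frac{dHT}{g\min\{B,W\}}\Big\}\Big).\tag{B.3}$$
This proves the second term.

For the third, set $v=(8g/H)^{1/(J+1)}$. If $v>1/8$, then $H^{1/(J+1)}<64g$, and the third term follows from (B.3).

If $v\le1/8$, set $\Delta=H/(8v)$, which is at least $H^{1+1/(J+1)}/(64g)$. Consider an episode launched at time $t<\Delta$, and let $h$ be its depth. With probability at least $1/2$, Lemma B.3 gives
$$h\le F(t+h)\le\frac H8+\frac h8+\frac H4,$$
so $h<H/2$. Every window of length $\Delta$ is therefore hard, and (B.2) completes the proof. ∎

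### B.1 Proof of Lemma B.1

In a group with one batch, each first action is wrong with probability $1/2$. The expected regret of each episode is then at least $(H-1)/2\ge H/4$.

For larger groups, call a step *blind* if it is taken from $x_j$ at stage $h$ and begins at a time $t$ with $F(t)<h$. Given the past, a blind step is survived with probability $1/2$. With probability at least $1-K2^{-g}\ge1/2$, no episode survives $g$ blind steps, so each takes at most $g$ of them.

Let $h_i$ be the largest depth in the first $i$ batches of the group, with $h_0=0$. Consider a step of batch $i$ from $x_j$ at a stage $h>h_{i-1}$. Earlier batches never act from $x_j$ at that stage or beyond. Batch $i$ and later batches have completed at most $h-1$ stages. So the step is blind.

Hence $h_i\le h_{i-1}+g$, and all depths in the group are at most $H/2$. ∎

### B.2 Proof of Lemma B.2

Fix an episode and a time $t$ at which it could receive a policy. There are at most $KH=T$ such pairs. If the episode is in $x_j$ at time $t$, it has completed at most $F(t)$ stages.

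While the episode stays in $x_j$, its observations are determined by its own actions. So the policy received at time $t$ specifies a fixed string of future actions. Acting from $x_j$ under this policy at a stage beyond $F(t)+g$ requires the string to match bits $F(t)+1,\dots,F(t)+g$. This has conditional probability at most $2^{-g}$. A union bound finishes the proof, since $T2^{-g}\le1/2$. ∎

### B.3 Proof of Lemma B.3

Let $t^*$ be the earliest maximizer of $F(u)-vu$ over $u\in\{0,\dots,t\}$. Since $F(t)-vt\le F(t^*)$, it suffices to show that $F(t^*)\le2gv^{-(J+1)}$. This is clear if $t^*=0$.

Otherwise $F(t^*)>F(t^*-1)$. So some episode completes stage $F(t^*)$ from $x_j$ exactly at time $t^*$. Let $u_0<\dots<u_q$ be the times before $t^*$ at which it received a policy. Then $u_0=t^*-F(t^*)$ and $q\le J$. Put $u_{q+1}=t^*$ and $y_i=t^*-u_i$.

At time $u_{i+1}$, the episode completes stage $F(t^*)-y_{i+1}$ under the policy received at $u_i$. Lemma B.2 and the maximality of $t^*$ give
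$$F(t^*)-y_{i+1}\le F(u_i)+g\le F(t^*)-vy_i+g.$$
Thus $y_i\le(y_{i+1}+g)/v$. Since $y_{q+1}=0$,
$$F(t^*)=y_0\le g\sum_{i=1}^{q+1}v^{-i}\le2g\,v^{-(J+1)}.\qquad∎$$

### B.4 Proof of Lemma B.4

We adapt the instance of Zhou et al. (2021). Let $n=d-2$, $\delta=1/(2H)$ and $\epsilon=1/(32\sqrt T)$, so that $n\epsilon\le\delta/2$. The states are $0$ and $1$, and the reward equals the state. Episodes start in state 0, and state 1 is absorbing. For actions $a\in\{\pm1\}^n$ and independent uniform $\gamma_h\in\{\pm1\}^n$, let
$$\mathbb P_h(1|0,a)=\delta+\epsilon\langle\gamma_h,a\rangle\in[\delta/2,3\delta/2].$$
This MDP is linear, with
$$\phi(0,a)=\big(a/\sqrt{2n},\,1/\sqrt2,\,0\big),\qquad\phi(1,a)=\theta_h=(0,0,1),$$
$$\mu_h(1)=\big(\sqrt{2n}\,\epsilon\gamma_h,\,\sqrt2\delta,\,1\big),\qquad\mu_h(0)=\big(-\sqrt{2n}\,\epsilon\gamma_h,\,\sqrt2(1-\delta),\,0\big).$$
For $|f|\le1$, we have $\|\int f\,d\mu_h\|_2^2\le8n^2\epsilon^2+3\le d$.

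Under any algorithm, an episode is in state 0 at any given stage with probability at least $1/4$. Hence $V_{h+1}^*(1)-V_{h+1}^*(0)\ge(H-h)/4$. Each wrong coordinate of an action taken in state 0 at stage $h$ therefore costs at least $\epsilon(H-h)/2$.

Fix $(h,i)$ and all signs except $\gamma_{h,i}$. Flipping this sign changes at most $K$ Bernoulli transitions, each by $2\epsilon$. By the chain rule, applied in time order, the two laws of the history have KL divergence at most $K(2\epsilon)^2/(\delta/4)=1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

Let $N_\pm$ count the episodes that are in state 0 at stage $h$ and play $a_i=\pm1$. With $\mathbb E_\pm$ denoting expectation under $\gamma_{h,i}=\pm1$,
$$\mathbb E_+N_-+\mathbb E_-N_+\ge\mathbb E_+[N_-+N_+]-K/8\ge K/8.$$
So coordinate $(h,i)$ is wrong in at least $K/16$ episodes on average. Summing over $(h,i)$ gives regret at least $n\epsilon KH(H-1)/64=\Omega(dH\sqrt T)$. ∎

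## C Proof of Theorem 5.1

**Upper bound.** Repeat the proof of Corollary 4.3 with $\tau=\max\{2,\lceil H/(J+1)\rceil\}=O(H/(J+1))$. Algorithm 1 switches only after multiples of $\tau$, and $[H-1]$ contains at most $J$ of these.

**Lower bound.** Theorem 4.2 gives the first two terms. For the third, use the locks of Appendix B and assume the event of Lemma B.2.

Let $\sigma(h)$ be the first time at which $F\ge h$, with $\sigma(h)=0$ for $h\le0$. Let $p(h)$ be the largest element of $\mathcal C\cup\{0\}$ smaller than $h$. Put $q=\lfloor H/2\rfloor+1$. If $\sigma(q)=\infty$, all depths are at most $H/2$, so suppose that $\sigma(q)$ is finite.

For $h\in[q]$, an episode that completes stage $h$ from $x_j$ at time $\sigma(h)$ received its policy at some time $t\le\sigma(h)-(h-p(h))$. Lemma B.2 gives $F(t)\ge h-g$. Therefore
$$\sigma(h)-\sigma(h-g)\ge h-p(h).$$
Sum over $h\in[q]$. The left side telescopes to at most $g\sigma(q)$. The checkpoints cut $[q]$ into at most $J+1$ intervals, so by the Cauchy–Schwarz inequality the right side is at least $q^2/(2(J+1))$. Hence
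$$\sigma(q)\ge2\Delta,\qquad\text{where }\Delta=\frac{H^2}{16g(J+1)}.$$

If $\Delta\ge H$, every episode launched before time $\Delta$ ends before $\sigma(q)$ and has depth at most $H/2$. Then (B.2) gives the third term. If $\Delta<H$, then $H/(J+1)<16g$, and the third term follows from (B.3). ∎

## D Proof of Theorem 5.2

Keep $g$ and $D$ from Appendix B, and let $q=\lfloor H/4\rfloor\ge4g$. Each $j\in[D]$ has an independent uniform secret $\gamma_j\in\{0,1\}^q$. A state records an index $j$, the stage, and either a bit string $z$ or the mark "dead". An episode in lock $j$ starts with the empty string and proceeds as follows.

- At stages $1,\dots,q$, its binary action is appended to $z$.
- At stage $q+i$, for $i\in[q]$, it dies if $z_i\ne\gamma_{j,i}$.
- At stages after $2q$, it earns reward 1 if it is alive.

All other rewards are 0. The optimal value is $H-2q\ge H/2$.

For $b\in\{0,1\}$, let $P^{(b)}$ be the known deterministic kernel in which every check compares with $b$. For a state $s$ with index $j$, set
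$$\psi(s'|s,a)=\frac1{\sqrt2}\sum_{b\in\{0,1\}}P^{(b)}(s'|s,a)\,e_{j,b},\qquad\vartheta_h=\sqrt2\sum_{j'=1}^De_{j',\gamma_{j',h-q}},$$
where $\gamma_{j',i}=0$ for $i\notin[q]$. This is a linear mixture MDP of dimension $2D\le d$, and both norm conditions hold.

Fix a group and its lock, and condition as in Appendix B. Let $F(t)$ now be the number of secret bits checked by time $t$. The other bits remain uniform given the history.

Fix an episode and $i\in[q]$, and let $t$ be the time at which the episode finishes writing $z_i$. With probability at most $2^{-g}$, we have both $i>F(t)+g$ and agreement of $z$ with the secret at positions $F(t)+1,\dots,F(t)+g$. There are at most $T$ such pairs, so with probability at least $1/2$ this never happens.

The check of $z_i$ is completed at time $t+q$, and it takes place only if $z_1,\dots,z_{i-1}$ are correct. On the event above, this forces $i\le F(t)+g$. Hence $F(t+q)\le F(t)+g$ for all $t$. Since $F(t)=0$ for $t\le q$, we get $F(t)\le gt/q$.

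Let $\Delta=q^2/(2g)$. For an episode launched at time $t<\Delta$,
$$F(t+2q)<q/2+2g\le q.$$
This episode dies before the last check and earns nothing. Its expected regret is thus at least $H/4$, so every window of length $\Delta$ is hard. Start the unused episodes in a dead state. The argument for (B.2) then applies, and $\Delta=\Omega(H^2/\log T)$ gives the theorem. ∎
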